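# The Sample Complexity of Dominance Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to learn a lattice model whose features obey monotonic dominance constraints, with no assumption on the input distribution. The lattices are multilinear, increasing in all $D$ features and valued in $[0,1]$. The target is a sufficiently small mean squared error $\varepsilon$.

For every partial order of the features, we show that one geometric quantity, the *dominance dimension*, controls the logarithm of the sample complexity. For a fixed number of knots per feature, the upper and lower bounds agree up to logarithmic factors and a rescaling of $\varepsilon$ by a power of $\log D$. For a total order and $D\ge1/\varepsilon$, we obtain the sharp answer $\exp(\Theta(\log^2D/\sqrt\varepsilon))$, whereas monotonicity alone requires $\exp(\Theta(D))$ examples. Range dominance gives the same savings with two knots per feature, but leaves the sample complexity exponential with three or more.

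## 1. Introduction

Shape constraints let a modeler replace some data with prior knowledge. Suppose one is forecasting a store's sales from its last $D$ weeks. It is natural to require that higher past sales never lower the forecast. It is also natural to require that an extra sale last week count at least as much as an extra sale a year ago.

The first requirement is monotonicity. The second is *monotonic dominance*, which Gupta et al. (2020) introduced for lattice models. In their sales experiment, unconstrained lattices overfit as more weeks were added, and dominance helped more than monotonicity did.

Existing theory does not say how large this effect can be. Learning monotonic Boolean functions takes $\exp(\tilde\Theta(\min\{\sqrt D/\varepsilon,D\}))$ examples even under the uniform distribution (Bshouty & Tamon, 1996; Blais et al., 2015; Black, 2024). Biau (2026) obtains nearly dimension-free bounds by adding an influence budget, again for uniform inputs. Rates for isotonic and higher-order shape-constrained regression treat $D$ as fixed (Han et al., 2019; Fang et al., 2021; Ki & Guntuboyina, 2025). For dominance-constrained lattices we know of no earlier bound better than the exponential one obtained by counting parameters.

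Here we ask, "Which sets of dominance constraints make a high-dimensional lattice learnable under every input distribution?" We answer this for all partial orders of the features. The answer depends only on the boxes that fit inside an explicit $D$-dimensional polytope. Table 1 summarizes the results, and all proofs are in the Appendix.

| Function class | Constraints | Log of sample complexity |
|---|---|---|
| Lattice | Monotonicity only | $\Theta(D)$ |
| Lattice | Monotonic dominance, any partial order | Controlled by the dominance dimension (Theorem 1) |
| Lattice | Monotonic dominance, no chain longer than $\sqrt D$ | $\Theta(D)$ |
| Lattice | Monotonic dominance, total order | $\Theta(\log^2D)$ |
| Lattice, 2 knots | Range dominance | Same as monotonic dominance |
| Lattice, 3 or more knots | Range dominance, any pairs | $\Theta(D)$ |
| Piecewise linear | Monotonic dominance, total order | $\Omega(D)$ |

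*Table 1. Distribution-free sample complexity as $D$ grows, for a fixed small error and a fixed number of knots per feature.*

## 2. Notation and Preliminaries

We write $[D]=\{1,\dots,D\}$, $\partial_af=\partial f/\partial x_a$, $t_+=\max\{t,0\}$ and $\Lambda=\ln(4D)$.

**Dominance Order:** A strict partial order $\succ$ on $[D]$, where $a\succ b$ means that $a$ dominates $b$. The *depth* $d(b)$ is the largest $k$ for which there is a chain $a_1\succ\dots\succ a_k=b$. The *height* $h$ is the largest depth. We set $p_a=1/d(a)$ and $W=\sum_ap_a$, so $1\le W\le D$.

**Lattice:** A lattice with $V\ge2$ knots per feature is a function on $[0,V-1]^D$ that multilinearly interpolates its values at the integer points (Garcia & Gupta, 2009; Gupta et al., 2016).

**Dominance Lattices:** The class $\mathcal F$ of lattices with values in $[0,1]$ such that, inside every cell,
$$\partial_af\ge0\ \text{ for all }a,\qquad \partial_af\ge\partial_bf\ \text{ whenever }a\succ b.$$

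**Sample Complexity:** A learner knows the class and sees $n$ IID pairs $(X,Y)$ with $X\sim\mu$, $Y\in[0,1]$ and $\mathbb E[Y\mid X]=f(X)$. Let $n(\varepsilon)$ be the least $n\ge1$ for which some learner achieves
$$\mathbb E\int(\hat f-f)^2\,d\mu\le\varepsilon$$
for every $\mu$, every $f$ in the class and every such label distribution. The class is $\mathcal F$ unless we say otherwise.

## 3. General Dominance Shape Constraints

Dominance only compares slopes. For a bounded multilinear function it also bounds them: Lemma 1 shows that $\partial_af\le1/d(a)$ everywhere. Every gradient of every dominance lattice therefore lies in the following set.

**Slope Polytope:**
$$G=\{g\in\mathbb R^D:\ 0\le g_a\le p_a\text{ for all }a,\ \ g_a\ge g_b\text{ whenever }a\succ b\}.$$

We measure $G$ by the number of separate groups of slopes that can be adjusted independently.

**Dominance Dimension:** For $\delta>0$, let $\kappa(\delta)$ be the largest $K$ such that $G$ contains a box
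$$\Big\{g^0+\sum_{i=1}^Kt_iu_i:\ t\in[0,1]^K\Big\}\tag{1}$$
whose edge vectors $u_i$ are nonnegative, have disjoint supports and satisfy $\|u_i\|_1\ge\delta/K$. If there is no such box, set $\kappa(\delta)=0$.

The function $\kappa$ is nonincreasing and at most $D$. It depends only on the dominance order.

**Theorem 1.** *Let $C_0=3400$. For every dominance order, every $V\ge2$ and every $0<\varepsilon\le C_0^{-2}$,*
$$\frac18\,\kappa\big(C_0\sqrt\varepsilon\big)-\ln(2W)\ \le\ \ln n(\varepsilon)\ \le\ 2\,\kappa\Big(\frac{\sqrt\varepsilon}{C_0V\Lambda^2}\Big)\ln\frac{24VW}{\sqrt\varepsilon}+\ln\frac3\varepsilon .$$

In particular, fix $V$ and any family of dominance orders. Then $\ln n(\varepsilon)$ is bounded by a polynomial in $\log D$ and $1/\varepsilon$ if and only if $\kappa(\delta)$ is bounded by a polynomial in $\log D$ and $1/\delta$.

General theory relates learnability to the fat-shattering dimension of $\mathcal F$ (Alon et al., 1997), which is a polytope with $V^D$ coordinates. Theorem 1 reduces the question to a polytope with $D$ coordinates. The main step is to show that boxes are, up to logarithms, the only obstacle to approximating $G$ by a subspace.

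**Theorem 2.** *For every dominance order and all $\delta,\eta>0$:*

*(a) There is a subspace $E\subseteq\mathbb R^D$ of dimension at most $2\kappa(\delta)$ such that every $g\in G$ is within $\ell_1$ distance $1200\Lambda^2\delta$ of $E$.*

*(b) If every $g\in G$ is within $\ell_1$ distance $\eta$ of a fixed subspace of dimension $k$, then $\kappa(4\eta)\le2k$.*

Part (a) provides $2\kappa(\delta)$ linear features, chosen before seeing any data, that approximately determine every dominance lattice at every input. Part (b) is a convenient way to bound $\kappa$.

One consequence of Theorem 1 is that long chains are necessary.

**Corollary 1.** *Let $\varepsilon\le C_0^{-2}$. Every order of height $h$ has $n(\varepsilon)\ge e^{\lfloor D/(2h)\rfloor/8}/(2D)$. If also $h^2\le D/(C_0\sqrt\varepsilon)$, then $n(\varepsilon)\ge e^{D/8}/(2D)$.*

For example, index the features by distance and time lag on an $L\times L$ grid, and let nearer and more recent features dominate. Then $h<2\sqrt D$, so the sample complexity is exponential in $D$ for small fixed $\varepsilon$.

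Orders with similar height and width can behave very differently. Take a chain of $L^2$ features, and let all of them dominate $L^2$ further features. If the further features form an $L\times L$ grid, then $\kappa(\delta)=O(\Lambda^2/\delta+1/\delta^2)$ for $\delta\le1$. If they form $L$ unrelated chains of length $L$, then $\kappa(1/2)\ge L$. For fixed $V$ and small fixed $\varepsilon$, the first order needs quasi-polynomially many examples and the second needs $\exp(\Omega(\sqrt D))$.

## 4. Ranked Dominance Shape Constraints

In forecasting, one typically has $T$ series with $L$ lags each, and recent lags dominate older lags of the same series. For these orders we remove the logarithmic losses from the exponent.

**Theorem 3.** *Let the order consist of $T$ unrelated chains of length $L$, so that $D=TL$. Put*
$$u=\frac{\sqrt\varepsilon\,L}{T},\qquad H=D\min\Big\{1,\frac{\ln^2(2+u)}u\Big\}.$$
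*There are $c,C,\varepsilon_0>0$, depending only on $V$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$c\,e^{cH}\le n(\varepsilon)\le C\,e^{CH}/\varepsilon^2.$$
*In particular, for a total order and $1/D\le\varepsilon\le\varepsilon_0$,*
$$n(\varepsilon)=\exp\big(\Theta(\log^2D/\sqrt\varepsilon)\big).$$

At fixed small error, the sample complexity is thus subexponential in $D$ exactly when $L/T\to\infty$. In that regime the learner is simple: it rounds cumulative sums of the lags and averages the labels of examples with the same rounded sums.

## 5. Range Dominance and Other Function Classes

Gupta et al. (2020) also proposed a constraint that is easier to combine with feature calibration.

**Range Dominance:** The function is increasing in $a$ and $b$, and at every input, sweeping $x_a$ across its domain changes the output at least as much as sweeping $x_b$ does.

When $V=2$, sweeping $x_a$ changes a lattice by exactly $\partial_af(x)$. The two constraints then coincide, and all our results apply to both. One more knot changes the picture.

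**Proposition 1.** *Let $V\ge3$ and $\varepsilon\le64^{-2}$. For any set of range dominance constraints, the increasing $[0,1]$-valued lattices that satisfy them have $n(\varepsilon)\ge e^{D/8}/2$.*

For a total order, monotonic dominance says that $f$ is increasing in the cumulative sums of its inputs. This is a classical form of weak majorization (Marshall et al., 2011), and it can be imposed on other models, including kernel machines (Aubin-Frankowski & Szabó, 2020). However, the constraint alone does not give the savings in Theorem 3.

**Proposition 2.** *Let $\varepsilon\le1/16$. The continuous piecewise linear functions $[0,1]^D\to[0,1]$ that satisfy monotonic dominance for a total order have $n(\varepsilon)\ge2^{D-1}/(D^2+1)$.*

## 6. Training With Dominance Shape Constraints

Our main upper bounds come from partitions that do not depend on the data.

**Binning:** An $\eta$-binning is a partition of $[0,V-1]^D$ into $M$ measurable bins, on each of which every $f\in\mathcal F$ varies by at most $\eta$.

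Lemmas 5 and 6 construct binnings. For a total order and fixed $\eta$ and $V$, Lemma 6 gives $\ln M=O(\log^2D)$. Binnings also give guarantees under distribution shift.

**Proposition 3.** *Given an $\eta$-binning, let $\hat f$ predict the mean train label in each bin, and $0$ in empty bins. For any train distribution $\mu$ and test distribution $\nu$ of the inputs,*
$$\mathbb E\int(\hat f-f)^2d\nu\le\eta^2+\frac1n\sum_{B:\ \nu(B)>0}\frac{\nu(B)}{\mu(B)}.$$

Only the probabilities of the bins enter, so $\mu$ and $\nu$ may have disjoint supports. The next bound covers constrained empirical risk minimization, including jointly trained calibrators.

**Proposition 4.** *Suppose there is an $\eta$-binning with $M$ bins, where $\eta\le1/2$. Consider all models $f(c_1(x_1),\dots,c_D(x_D))$, where $f\in\mathcal F$ and each $c_a$ is piecewise linear with $J$ fixed knots and values in $[0,V-1]$. For $n$ IID examples with labels in $[0,1]$, the expected largest gap between train MSE and population MSE over these models is at most*
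$$12\eta+O\Big(\sqrt{(M+DJ)\ln(DV/\eta)/n}\Big).$$

For $V=2$, this includes calibrated lattices with range dominance imposed on the lattice layer.

## 7. Conclusions

We characterized, up to logarithmic losses, the distribution-free sample complexity of lattices under any monotonic dominance order. A full ranking of the features reduces it from exponential to quasi-polynomial. The reduction needs long chains, and it can fail for other function classes. For range dominance it needs two knots per feature.

Our constants are large, so the results describe scaling in $D$ and do not predict the errors in a ten-feature experiment. We have not addressed the time needed to fit a full constrained lattice. We also do not know whether the factor $\Lambda^2$ in Theorem 2 can be reduced.

## 8. Appendix: Proofs

### 8.1. Tools

**Lemma 1.** *If $f\in\mathcal F$, then $\nabla f\in G$ on every cell. Consequently, for all $x,x'$ there is $g\in G$ with $f(x)-f(x')=\langle g,x-x'\rangle$.*

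*Proof.* Identify the closed cell with $[0,1]^D$, on which $f$ is a multilinear polynomial. Only the upper bounds on the slopes need proof. Relabel a longest chain ending at the given feature as $1\succ\dots\succ k$. Fix $x$ and let $s=\partial_kf(x)$.

For $y\in\{0,1\}$, let $x^{(j)}$ be $x$ with coordinates $j+1,\dots,k$ replaced by $y$, so that $x^{(k)}=x$. Since $\partial_{j+1}f$ does not depend on coordinate $j+1$, for $1\le j<k$ we have
$$\partial_jf(x^{(j)})\ge\partial_{j+1}f(x^{(j)})=\partial_{j+1}f(x^{(j+1)}).$$
Thus $\partial_jf(x^{(j)})\ge s$ for all $j\in[k]$.

Passing from $x^{(k)}$ to $x^{(0)}$ therefore raises $f$ by at least $s\sum_{j\le k}(1-x_j)$ when $y=1$. It lowers $f$ by at least $s\sum_{j\le k}x_j$ when $y=0$. The two final values differ by at least $sk$, so $s\le1/k$.

For the last claim, split the segment from $x'$ to $x$ into pieces that lie in closed cells, integrate the gradient, and use the convexity of $G$. ∎

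We say that a class *shatters* points $x^1,\dots,x^N$ *with gap* $\gamma$ if there are numbers $\alpha_i,\beta_i$ with $\beta_i-\alpha_i\ge\gamma$ such that every choice of values $f(x^i)\in\{\alpha_i,\beta_i\}$ occurs in the class. The next two lemmas are standard.

**Lemma 2.** *If a class shatters $N$ points with gap $4\sqrt\varepsilon$, then $n(\varepsilon)>N/2$.*

*Proof.* Let $\mu$ be uniform on the points, choose their values by independent fair coins, and use noiseless labels. If $n\le N/2$, a test point is unseen with probability at least $1/2$. The expected squared error at an unseen point is at least $4\varepsilon$. ∎

**Lemma 3.** *For $K\ge1$ there is $\mathcal C\subseteq\{0,1\}^K$ with $|\mathcal C|\ge e^{K/8}$ and the following property. For each $S\subseteq\mathcal C$, some multilinear $\psi_S:[0,1]^K\to[0,K/4]$ has all $|\partial_i\psi_S|\le1$, equals $K/4$ on $S$, and vanishes on $\mathcal C\setminus S$.*

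*Proof.* Take a maximal set with pairwise Hamming distances at least $K/4$. By Hoeffding's inequality, a ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of the cube, which gives the size bound. On the vertices set $\psi_S(z)=\max_{c\in S}(K/4-\|z-c\|_1)_+$, with $\psi_\emptyset=0$, and interpolate. ∎

### 8.2. Training Results

*Proof of Proposition 3.* Condition on the number $N$ of train points in a bin $B$. If $N\ge1$, their mean label has variance at most $1/(4N)$. Its expectation is $\mathbb E[f(X)\mid X\in B]$, which is within $\eta$ of $f$ everywhere on $B$. If $N=0$, the squared error is at most $1$.

In both cases, the expected squared error at each point of $B$ is at most $\eta^2+1/(N+1)$. Since $N$ is binomial, $\mathbb E[1/(N+1)]\le1/(n\mu(B))$. ∎

Taking $\nu=\mu$ shows that a $\sqrt{\varepsilon/2}$-binning with $M$ bins gives
$$n(\varepsilon)\le3M/\varepsilon.\tag{2}$$

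*Proof of Proposition 4.* Round the calibrator values down to multiples of $\eta/D$. All slopes of $f$ are at most $1$, so the output changes by at most $\eta$. Next replace $f$ on each bin by a multiple of $\eta$ in $[0,1]$, which changes the output by at most $2\eta$.

This gives a uniform $3\eta$-cover of the models, with log-size at most $M\ln(1+1/\eta)+DJ\ln(1+DV/\eta)$. Passing to the cover changes each of the two MSEs by at most $6\eta$. Hoeffding's maximal inequality for the finite cover completes the proof. ∎

### 8.3. Dominance Dimension Results

Fix $\delta$, and write $\kappa=\kappa(\delta)$, $K=\kappa+1$ and $\theta=2\delta/K$. The *comparability graph* joins $a$ and $b$ whenever one of them dominates the other.

A *plan* $\pi$ consists of:

- a set $Z$ of discarded features;
- a partition of the other features into at most $\kappa$ clusters, each with a center;
- for each $a\notin Z$, a simple path $\pi_a$ in the comparability graph from $a$ to its center.

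Its cost at $g\in G$ is
$$\operatorname{cost}_\pi(g)=\sum_{a\in Z}g_a+\sum_{a\notin Z}\ \sum_{\{b,b'\}\in\pi_a}|g_b-g_{b'}|.$$
There are finitely many plans. Each cost is *linear* on $G$, because the order fixes the sign of every difference.

#### 8.3.1. A Plan for One Slope Vector

The next proof uses the facility location radii of Mettu & Plaxton (2003) and the exponential shifts of Miller et al. (2013).

**Lemma 4.** *For every $w\in G$, some plan has $\operatorname{cost}_\pi(w)\le192\Lambda\delta$.*

*Proof.* Give each edge $\{a,b\}$ the length $|w_a-w_b|$, and let $\rho$ be the shortest-path distance, which may be infinite. Then $w$ is 1-Lipschitz for $\rho$. Call a vector $v$ a *bump* if it is 1-Lipschitz for $\rho$ and $0\le v\le w$. A sum of bumps with disjoint supports equals their maximum, so it is again a bump.

*Step 1: There are no $K$ disjointly supported bumps that each have $\ell_1$ norm at least $\theta$.* Suppose $v_1,\dots,v_K$ were such bumps. For $t\in[0,1]^K$, the vector $v=\sum_it_iv_i$ is a bump. Hence $0\le(w+v)/2\le p$, and for $a\succ b$,
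$$(w+v)_a-(w+v)_b\ge w_a-w_b-\rho(a,b)\ge0.$$
So $G$ contains the box with corner $w/2$ and edges $v_i/2$. These edges have norm at least $\delta/K$, contradicting $K>\kappa$.

*Step 2: The plan.* Let $\tau_a>0$ solve $\sum_b(\tau_a-\rho(a,b))_+=\theta$. By the triangle inequality, $\tau_{a'}\le\tau_a+\rho(a,a')$. Thus $r_a=\min\{\tau_a,w_a\}$ is 1-Lipschitz in $a$. Define the *cone* at $a$ to be $(r_a-\rho(a,\cdot))_+$. It is a bump of norm at most $\theta$, with equality if $r_a<w_a$.

Discard the features with $r_a=w_a$. Process the others in increasing order of $r_a$. If an existing center is within distance $2r_a$ of $a$, assign $a$ to it along a shortest path. Otherwise make $a$ a center.

The cones at the centers have disjoint supports and norm $\theta$, so by Step 1 there are at most $\kappa$ centers. The resulting plan has cost at most $2\sum_ar_a$ at $w$.

*Step 3: Bounding $\sum_ar_a$.* Let $\xi_c$, for $c\in[D]$, be independent exponential variables of mean $1$. Define
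$$s_c(a)=\big(r_c\xi_c/\Lambda-\rho(c,a)\big)_+,\qquad v_c(a)=\tfrac12\Big(s_c(a)-\max_{c'\ne c}s_{c'}(a)\Big)_+,$$
where an empty maximum is $0$. The $v_c$ are 1-Lipschitz and have disjoint supports.

Let $\mathcal E$ be the event that all $\xi_c\le\Lambda$. It has probability at least $3/4$. On $\mathcal E$, each $v_c$ lies below the cone at $c$, so it is a bump of norm at most $\theta$.

Fix $a$ with $r_a>0$. Almost surely $s_a(a)>0$ and there are no positive ties, so exactly one $c$ has $v_c(a)>0$. Given the other variables, $c$ is this winner exactly when $r_c\xi_c/\Lambda$ exceeds a nonnegative threshold, and $2v_c(a)$ is then the excess. By memorylessness,
$$\Pr\big[c\text{ wins and }2v_c(a)\ge r_c/(2\Lambda)\big]=e^{-1/2}\Pr[c\text{ wins}].$$
On $\mathcal E$ the winner has $\rho(c,a)<r_c$, and hence $r_a\le2r_c$. Therefore, with probability at least $e^{-1/2}-1/4>1/3$, the event $\mathcal E$ holds and $\sum_cv_c(a)\ge r_a/(8\Lambda)$.

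Summing over $a$ and taking expectations, we find an outcome in $\mathcal E$ with
$$\sum_c\|v_c\|_1\ge\frac1{24\Lambda}\sum_ar_a.$$
The left side is less than $2K\theta$. Otherwise we could greedily merge the $v_c$ into $K$ disjointly supported bumps with norms in $[\theta,2\theta)$, contradicting Step 1. Thus $\sum_ar_a\le48\Lambda K\theta=96\Lambda\delta$. ∎

#### 8.3.2. One Subspace for All Slope Vectors

The plan in Lemma 4 depends on $w$. We remove this dependence by averaging plans, as is done for tree decompositions by Räcke (2008). The average need not have low rank, but it has small trace, so a small power of it is nearly of low rank. Related trace arguments appear in Arora et al. (2010).

*Proof of Theorem 2(a).* The costs are linear and $G$ is compact and convex. By Lemma 4 and the minimax theorem, there is a distribution on plans such that
$$\mathbb E_\pi\operatorname{cost}_\pi(g)\le192\Lambda\delta\qquad\text{for all }g\in G.$$

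Let $A_\pi$ be the matrix that averages a vector over each cluster and sets it to zero on $Z$. It is an orthogonal projection of rank at most $\kappa$, and it is a contraction in $\ell_1$.

Let $g'$ be zero on $Z$ and equal, on each cluster, to the value of $g$ at the center. Then $A_\pi g'=g'$ and $\|g-g'\|_1\le\operatorname{cost}_\pi(g)$. It follows that $\|g-A_\pi g\|_1\le2\operatorname{cost}_\pi(g)$.

The matrix $A=\mathbb E_\pi A_\pi$ is thus a symmetric $\ell_1$ contraction, with eigenvalues in $[0,1]$ and trace at most $\kappa$. It satisfies
$$\|g-Ag\|_1\le384\Lambda\delta\qquad\text{for all }g\in G.$$
Let $E$ be the span of its eigenvectors with eigenvalue above $1/2$. The trace bound gives $\dim E\le2\kappa$.

Fix $g\in G$. Put $y=g-Ag$, and let $g_\perp$ be the component of $g$ orthogonal to $E$. On $E^\perp$ the eigenvalues of $I-A$ are at least $1/2$, so $\|g_\perp\|_2\le2\|y\|_2\le2\|y\|_1$.

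Let $t=\lceil\frac12\log_2D\rceil$ and $e=A^t(g-g_\perp)\in E$. Then
$$g-e=\sum_{j=0}^{t-1}A^jy+A^tg_\perp,$$
and so
$$\|g-e\|_1\le t\|y\|_1+\sqrt D\,2^{-t}\|g_\perp\|_2\le(t+2)\|y\|_1.$$
Since $t+2\le3\Lambda$, this is at most $1200\Lambda^2\delta$. ∎

*Proof of Theorem 2(b).* We use the classical extreme-point argument for the widths of a cube (Pietsch, 1974). Let $E$ be the given subspace, and take any box (1) with $\delta=4\eta$ and $K$ edges. For $y\in[-1,1]^K$, let $z(y)$ equal $y_i$ on the support of $u_i$ and $0$ elsewhere.

Choose a vertex $y$ of the polytope $\{y\in[-1,1]^K:z(y)\perp E\}$. At least $K-k$ of its coordinates are $\pm1$. Two corners $g,g'$ of the box satisfy $g-g'=\sum_i\operatorname{sign}(y_i)u_i$. Since $z(y)\perp E$ and $\|z(y)\|_\infty\le1$,
$$2\eta\ge\langle g-g',z(y)\rangle\ge(K-k)\,4\eta/K.$$
Hence $K\le2k$. ∎

### 8.4. General Dominance Results

#### 8.4.1. Upper Bound in Theorem 1

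**Lemma 5.** *For $0<\eta\le1$ there is an $\eta$-binning with $M\le(1+16VW/\eta)^{2\kappa(\delta)}$, where $\delta=\eta/(2400V\Lambda^2)$.*

*Proof.* Take $E$ from Theorem 2(a), and define
$$|z|_E=\max\{\langle e,z\rangle:\ e\in E,\ \|e\|_1\le1\}.$$
This is a norm on $\mathbb R^D/E^\perp$, and the domain lies in its ball of radius $V$. By the usual volume bound, the domain splits into at most $(1+16VW/\eta)^{\dim E}$ bins of diameter at most $\eta/(4W)$.

Each $g\in G$ is within $\ell_1$ distance $\eta/(2V)$ of some $e\in E$, and this $e$ has $\|e\|_1\le2W$. For $x,x'$ in the same bin,
$$|\langle g,x-x'\rangle|\le V\|g-e\|_1+2W|x-x'|_E\le\eta.$$
Lemma 1 completes the proof. ∎

The upper bound follows from (2) with $\eta=\sqrt{\varepsilon/2}$, because $2400\sqrt2<C_0$.

#### 8.4.2. Lower Bound in Theorem 1

It suffices to treat $V=2$, since a rescaled multilinear function is a lattice for every $V$. Let $\delta=C_0\sqrt\varepsilon\le1$ and $K=\kappa(\delta)$. We may assume $K\ge1$.

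Take a box (1), shrink its edges to have norm exactly $\delta/K$, and let $\bar g$ be its center. Put $z_i(x)=(K/\delta)\langle u_i,x\rangle$, which lies in $[0,1]$. With $\mathcal C$ and $\psi_S$ from Lemma 3, define
$$\Phi_S(x)=\frac18\Big(\langle p+\bar g,x\rangle+\frac\delta{2K}\psi_S(z(x))\Big)-\omega,$$
where the constant $\omega$ is chosen below. The supports of the $u_i$ are disjoint, so $\Phi_S$ is multilinear. Its gradient is $(p+g)/8$, where
$$g=\bar g+\tfrac12\sum_i\partial_i\psi_S(z(x))\,u_i\in G.$$

Let $\sigma(t)=1/(1+e^{-t})$, and let $f_S$ be the lattice with vertex values $\sigma(\Phi_S(x))$. It is increasing and takes values in $[0,1]$.

*Dominance holds.* Fix a vertex $x$ and features $a\succ b$. Write $\alpha=\partial_a\Phi_S(x)$ and $\beta=\partial_b\Phi_S(x)$. Then $0\le\alpha\le p_a/4$ and $0\le\beta\le p_b/4$. Since $d(b)\ge d(a)+1$,
$$\alpha-\beta\ge\frac{p_a-p_b}8\ge\frac{p_ap_b}8\ge2\alpha\beta.$$
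Equivalently, $\alpha/(1+\alpha)\ge\beta/(1-\beta)$.

The slope $\partial_af_S(x)$ is the integral of $\sigma'$ over an interval of length $\alpha$ with one endpoint at $\Phi_S(x)$. The same holds for $b$ with length $\beta$. Because $|(\ln\sigma')'|\le1$,
$$\frac{\partial_af_S(x)}{\sigma'(\Phi_S(x))}\ge1-e^{-\alpha}\ge\frac\alpha{1+\alpha}\ge\frac\beta{1-\beta}\ge e^\beta-1\ge\frac{\partial_bf_S(x)}{\sigma'(\Phi_S(x))}.$$
The function $\partial_af_S-\partial_bf_S$ is multilinear and nonnegative at the vertices, so it is nonnegative everywhere. Hence $f_S\in\mathcal F$.

*Many points are shattered.* For $c\in\mathcal C$, let $x^c$ equal $c_i$ on the support of $u_i$ and $0$ elsewhere. Then $z(x^c)=c$.

The numbers $\langle p+\bar g,x^c\rangle/8$ lie in $[0,W/4]$, which is covered by at most $W$ unit intervals. Choose $\omega$ so that at least $e^{K/8}/W$ of them lie in $[\omega,\omega+1]$.

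At each corresponding point, $\Phi_S(x^c)$ takes one of two values in $[0,2]$ according to whether $c\in S$, and the two values differ by $\delta/64$. Since $\sigma'\ge1/10$ on $[0,2]$, these points are shattered with gap $\delta/640\ge4\sqrt\varepsilon$. Lemma 2 gives $n(\varepsilon)\ge e^{K/8}/(2W)$. ∎

#### 8.4.3. Corollary 1 and the Examples

*Proof of Corollary 1.* We use Theorem 1 and $W\le D$. Letting each $g_a$ vary independently in
$$\Big[\frac{h-d(a)}{h^2},\ \frac{h-d(a)+1}{h^2}\Big]$$
gives a box in $G$. Thus $\kappa(D/h^2)=D$, which proves the second claim.

For the first claim, we show that $\kappa(1)\ge\lfloor D/(2h)\rfloor$. Call the set of features of a given depth a *level*. The largest level has at least $D/h$ features.

If it also has at least $h$ features, let its slopes vary independently in $[0,1/h]$. Set the shallower slopes to $1/h$ and the deeper slopes to $0$. This is the required box.

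Otherwise, merge consecutive levels into $K\ge\lfloor D/(2h)\rfloor$ groups with sizes in $[h,2h)$, leaving fewer than $h$ of the deepest features over. Give group $i$ the common slope $(K-i+t_i)/(hK)$, and give the leftover features slope $0$. Every edge of this box has norm at least $1/K$. ∎

*The two examples in Section 3.* Let $m$ be a power of two. Split each dyadic block $[2^s,2^{s+1})$ of the long chain into at most $m$ intervals of length at most $\max\{1,2^s/m\}$. A vector $g\in G$ decreases by at most $2^{-s}$ on this block, so making it constant on the intervals costs at most $1/m$ in $\ell_1$. Error $\eta$ on the chain therefore needs dimension $O(\Lambda^2/\eta)$.

On the grid, $g$ is monotonic with values in $[0,L^{-2}]$. For $m\le L$, split the grid into at most $m^2$ blocks of side at most $2L/m$. The oscillations of $g$ on the blocks telescope along each of at most $2m$ diagonals, so making $g$ constant on the blocks costs at most $8/m$. For $m>L$, use singletons. Error $\eta$ on the grid therefore needs dimension $O(1/\eta^2)$. Theorem 2(b) gives the stated bound on $\kappa$.

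In the second example, set $g=p$ on the long chain, and give each short chain its own common slope in $[0,1/(2L^2)]$. This box shows that $\kappa(1/2)\ge L$.

### 8.5. Ranked Dominance Results

Here $c$ and $C$ denote positive constants that depend only on $V$ and may change between occurrences. The binning below is a multiscale version of the coding of Lipschitz paths by Kolmogorov & Tikhomirov (1959).

**Lemma 6.** *Consider $T$ unrelated chains of length $L$. Let $m\le L$ be a power of two, and let $\lambda=1+\lfloor\log_2(L/m)\rfloor$. Then:*

*(a) there is a $(2VT\lambda/m)$-binning with $\ln M\le CTm\lambda$;*

*(b) $\kappa(T\lambda/(4m))\ge Tm\lambda$.*

*Proof.* It suffices to treat one chain $1\succ\dots\succ L$ and then take products.

(a) Write $S_k(x)=x_1+\dots+x_k$. For the block $I_s=[2^s,2^{s+1})\cap[L]$, define
$$\ell_s=\max\{1,2^s/m\},\qquad\eta_s=\min\{2^s/m,(2^s/m)^2\}.$$
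Call $k\in I_s$ a *checkpoint* if $\ell_s$ divides $k$. The bin of $x$ is given by the integers $\lfloor S_k(x)/\eta_s\rfloor$ at all checkpoints.

Let $x,x'$ share a bin, and put $Z_k=S_k(x)-S_k(x')$. For $k\in I_s$ we have $|Z_k|\le\eta_s+(V-1)(\ell_s-1)$. For $g\in G$, with $g_{L+1}=0$, summation by parts gives
$$|\langle g,x-x'\rangle|=\Big|\sum_k(g_k-g_{k+1})Z_k\Big|\le\sum_s2^{-s}\max_{k\in I_s}|Z_k|\le\sum_{2^s<m}\frac{2^s}{m^2}+\frac{V\lambda}m\le\frac{2V\lambda}m.$$
By Lemma 1, this bounds the variation of every $f\in\mathcal F$ on a bin.

It remains to count the bins. Given the integer at the previous checkpoint, the sum at a checkpoint in $I_s$ lies in an interval of length $\eta_s+(V-1)\ell_s$. The new integer therefore has at most $3V\ell_s/\eta_s$ possible values. Block $I_s$ has at most $\min\{2^s,m\}$ checkpoints, so
$$\ln M\le\sum_{2^s<m}2^s\ln\frac{3Vm^2}{4^s}+m\lambda\ln(3V)\le Cm\lambda.$$

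(b) Let $b_1<\dots<b_{m\lambda}$ list the integers $1,\dots,m$, followed by the multiples of $2^s/m$ in $(2^s,2^{s+1}]$ for each $s$ with $m\le2^s\le L/2$. Put $b_0=0$ and $b_{m\lambda+1}=\infty$. Then $1-b_{i-1}/b_i\ge1/(2m)$ for every $i$.

Give the features in $(b_{i-1},b_i]$ a common slope that varies in $[1/b_{i+1},1/b_i]$. Give any remaining features slope $0$. This is a box in $G$, and its $i$th edge has norm
$$\Big(1-\frac{b_{i-1}}{b_i}\Big)\Big(1-\frac{b_i}{b_{i+1}}\Big)\ge\frac1{4m^2}.\qquad∎$$

*Proof of Theorem 3.* Write $t=L/m$, so that
$$\frac{T\lambda}m=\sqrt\varepsilon\,\frac{t\lambda}u,\qquad Tm\lambda=\frac{D\lambda}t.$$
For any $t_0\in[1,L]$, we can choose $m$ so that $t\in[t_0,2t_0)$.

*Upper bound.* Let $t_0=c_1u/\ln(2+u)$ for a small constant $c_1$. If $u$ exceeds a large constant, then $t_0\in[1,L]$ and $\lambda\le C\ln(2+u)$. For $c_1$ small enough, Lemma 6(a) gives a $\sqrt{\varepsilon/2}$-binning with $\ln M\le CH$, and (2) applies.

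If $u$ is below that constant, then $H\ge cD$. The class $\mathcal F$ lies in a linear space of dimension $V^D$. Least squares over this space, truncated to $[-1,1]$, has expected squared error $O(V^D(1+\ln n)/n)$ under every input distribution (Györfi et al., 2002, Theorem 11.3). Hence $n(\varepsilon)\le Ce^{CH}/\varepsilon^2$.

*Lower bound.* Let $t_0=\max\{1,C_1u/\ln(2+u)\}$ for a large constant $C_1\ge1$. This is at most $L$ when $\varepsilon_0$ is small. We have $\lambda\ge c\ln(2+u)$, with $c$ independent of $C_1$. So $C_1$ can be chosen to make $t\lambda\ge4C_0u$. Lemma 6(b) then gives
$$\kappa(C_0\sqrt\varepsilon)\ge K:=D\lambda/t\ge cH.$$
Also $W\le T(1+\log_2L)\le2Tm\lambda=2K$. By Theorem 1, $n(\varepsilon)\ge e^{K/8}/(4K)\ge ce^{cH}$.

Finally, if $T=1$ and $\varepsilon\ge1/D$, then $\sqrt D\le u\le D$, and so $H=\Theta(\log^2D/\sqrt\varepsilon)$. For $\varepsilon_0$ small, this absorbs the factors outside the exponentials. ∎

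### 8.6. Range Dominance and Piecewise Linear Results

*Proof of Proposition 1.* For a vertex $v$, let $z_a(v)$ be $1$ if $0<v_a<V-1$ and $0$ otherwise. Let $\phi(0)=0$, $\phi(V-1)=1$, and $\phi=1/2$ at the other knots. Apply Lemma 3 with $K=D$, and take the lattice with vertex values
$$f_S(v)=\frac1{2D}\sum_a\phi(v_a)+\frac1{4D}\psi_S(z(v))\in[0,1].$$

Raising one coordinate by one knot either changes nothing, or raises the first term by $1/(4D)$ and changes the second by at most $1/(4D)$. Thus $f_S$ is increasing.

The two ends of a coordinate's domain give the same value of $z$. Every feature therefore has range exactly $1/(2D)$ at every vertex, and by interpolation at every input. So all range dominance constraints hold.

For $c\in\mathcal C$ we have $z(c)=c$, so these lattices shatter $\mathcal C$ with gap $1/16$. Lemma 2 applies. ∎

*Proof of Proposition 2.* The sum $\sum_kS_k(x)$ takes at most $D^2+1$ values on $\{0,1\}^D$. Let $\mathcal X$ be its largest level set. For distinct $x,y\in\mathcal X$, some $k$ has $S_k(x)\le S_k(y)-1$.

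For $\mathcal Y\subseteq\mathcal X$, let $f_{\mathcal Y}(x)$ be
$$\max_{y\in\mathcal Y}\ \min_k\ \big(1+S_k(x)-S_k(y)\big)$$
clipped to $[0,1]$, with $f_\emptyset=0$. This function is continuous, piecewise linear and nondecreasing in the cumulative sums, so it satisfies monotonic dominance. It equals $1$ on $\mathcal Y$ and $0$ on $\mathcal X\setminus\mathcal Y$. Lemma 2 applies with $N=|\mathcal X|\ge2^D/(D^2+1)$. ∎
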